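\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\W}{\mathcal{W}_2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{assumpA}{Assumption A1}
\newtheorem{remark}{Remark}

\title{The Log-Sobolev Inequality along the Wasserstein Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Long-time comparisons between a sampling method and the Wasserstein Gradient Flow of the KL-divergence use a log-Sobolev inequality (LSI) for every density along the flow. In their work on the Regularized Stein Variational Gradient Flow, He, Balasubramanian, Sriperumbudur and Lu conjectured that this follows from an LSI for the target and for the initial density, under mild smoothness assumptions. We prove the conjecture for every potential whose Hessian is bounded below. Moreover, the log-Sobolev constant along the flow converges exponentially fast to that of the target, from any sub-Gaussian initial law and with no explicit dependence on the dimension. Before it converges, the constant can drop by a power of the initial distance to the target, and we determine the optimal exponent. We also show that the conjecture fails if the Hessian is allowed to be unbounded below, however slowly.
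\end{abstract}

\maketitle

\noindent\textbf{MSC Subject Classification.} 35Q84, 39B62, 60J60, 65C05.

\smallskip
\noindent\textbf{Keywords.} Wasserstein gradient flow, log-Sobolev inequality, Langevin diffusion, hypercontractivity, Stein variational gradient descent, uniform-in-time estimates.

\section{Introduction}

Let $\pi\propto e^{-V}$ be a density on $\R^d$ from which we wish to sample. The law $\mu_t$ of the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ solves
\begin{equation}\label{eq:WGF}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big),
\end{equation}
which is the Wasserstein Gradient Flow (WGF) of $\KL(\cdot|\pi)$ \cite{JKO98}. Many samplers are built as approximations of this curve. One of them is the Regularized Stein Variational Gradient Flow (R-SVGF) of He, Balasubramanian, Sriperumbudur and Lu \cite{HBSL25},
\begin{equation}\label{eq:RSVGF}
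\partial_t\rho_t=\nabla\cdot\Big(\rho_t\,\mathcal D_{\nu,\rho_t}\nabla\log\frac{\rho_t}{\pi}\Big),\qquad
\mathcal D_{\nu,\rho}=\big((1-\nu)\mathcal T_{k,\rho}+\nu\,\mathrm{Id}\big)^{-1}\mathcal T_{k,\rho},
\end{equation}
where $\mathcal T_{k,\rho}$ is the integral operator of a kernel $k$ on $L_2(\rho)$; see \cite{HBBG26} for its finite-particle version. The two flows are compared in \cite[proof of Theorem 1]{HBSL25} through the inequality
\begin{equation}\label{eq:compare}
\frac{d}{dt}\KL(\rho_t|\mu_t)\le-\frac34 I(\rho_t|\mu_t)+\mathcal E_t,\qquad
\mathcal E_t\coloneqq\Big\|(\mathcal D_{\nu,\rho_t}-\mathrm{Id})\nabla\log\frac{\rho_t}{\pi}\Big\|^2_{L_2(\rho_t)},
\end{equation}
where $I$ is the relative Fisher information. Let $\lambda(\mu)$ denote the largest constant in the log-Sobolev inequality (LSI)
\[
2\lambda(\mu)\,\KL(\rho|\mu)\le I(\rho|\mu)\qquad\text{for all }\rho .
\]
To keep the errors in \eqref{eq:compare} from accumulating, one needs a lower bound on $\lambda(\mu_t)$, and not only on $\lambda(\pi)$. Such a bound is imposed as Assumption 1 in \cite{HBSL25}. Its authors conjecture that the LSI is preserved along the WGF whenever $\pi$ and $\mu_0$ satisfy it, under mild smoothness assumptions. A hypothesis of the same kind underlies sharp uniform-in-time propagation of chaos \cite{LL23}.

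The conjecture is known in several cases. If $V$ is strongly convex, it follows from the contractivity of the dynamics \cite{CM08,VW19}. If $\mu_0/\pi$ is bounded above and below, it follows from the maximum principle and the perturbation lemma of Holley and Stroock \cite{HS87}. The closest earlier work is that of Monmarch\'e, Ren and Wang \cite{MRW24}, who treat drifts that are contractive at large distances, either at high temperature or by writing $\mu_t$ as a bounded and Lipschitz perturbation of a reference measure. The recent preprint \cite{UFI26} obtains uniform functional inequalities without global dissipativity, using a coupling with bounded displacement to a reference measure. To our knowledge, the general case has remained open. An LSI for $\pi$ does not make the drift contractive at large distances, and when $\nabla^2V\succeq-K$ the Bakry--\'Emery argument only gives a lower bound on $\lambda(\mu_t)$ of order $e^{-2Kt}$.

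In this work we prove the conjecture and find its sharp quantitative form. Suppose that $\nabla^2V\succeq-K$, and write $\lambda=\lambda(\pi)$ and $\kappa=K/\lambda$. We show that
\[
\Big|\frac{\lambda(\mu_t)}{\lambda}-1\Big|\le\frac12e^{-\lambda(t-t_*)}\qquad\text{for all }t\ge t_*=\frac1{2\lambda}\log\big(C_*(1+\kappa)D\big),
\]
where $C_*$ is universal and $D\le1+(K+\lambda)\big(\W^2(\mu_0,\pi)+2/\lambda(\mu_0)\big)$. Thus the log-Sobolev constant can decay like $e^{-2Kt}$ only for a logarithmic time, down to order $D^{-\kappa}$, after which it returns to the constant of the target. We construct targets for which this collapse and recovery do occur.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We prove that $\inf_{t\ge0}\lambda(\mu_t)>0$ whenever $\pi$ and $\mu_0$ satisfy the LSI and $\nabla^2V$ is bounded below. We also prove that $\lambda(\mu_t)\to\lambda(\pi)$ exponentially fast for every sub-Gaussian $\mu_0$ (Theorem~\ref{thm:main}).
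\item The proof rests on two dimension-free estimates. The optimal log-Sobolev constant is Lipschitz under unbounded perturbations that are small in exponential norms (Theorem~\ref{thm:stab}). The Wasserstein gradient $\nabla\log(\mu_t/\pi)$ decays in the sub-Gaussian norm at the rate $e^{-\lambda t}$ (Theorem~\ref{thm:score}).
\item We remove the assumption on the trajectory of the WGF from its comparison with the R-SVGF (Corollary~\ref{cor:rsvgf}). We also obtain contraction between two solutions of the WGF, in KL-divergence and in $\W$, at the rate given by the LSI of the target (Corollary~\ref{cor:contract}).
\item We show that the exponent $\kappa$ and the leading order of $t_*$ are optimal (Theorem~\ref{thm:sharp}), and that the lower bound on the Hessian cannot be relaxed to any unbounded growth condition (Theorem~\ref{thm:nec}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} collects known facts on the Langevin semigroup. Section~\ref{sec:stab} contains the perturbation theorem, and Section~\ref{sec:conv} the main result and its consequences. The two counterexamples are in Sections~\ref{sec:sharp} and~\ref{sec:nec}.

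\subsection{Notations}
\begin{itemize}
\item We identify a measure with its density and write $\mu(f)=\int f\,d\mu$. The standard Gaussian measure is $\gamma$, and $\W$ is the Wasserstein-2 distance.
\item $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The LSI reads $\lambda(\mu)\Ent_\mu(f^2)\le2\mu(|\nabla f|^2)$ for all locally Lipschitz $f\in L_2(\mu)$. It suffices to check it for bounded Lipschitz $f\ge0$. If $\mu$ satisfies no LSI, then $\lambda(\mu)=0$.
\item $\|f\|_q=\pi(f^q)^{1/q}$ for $f\ge0$ and every real $q\ne0$.
\item $P_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$, and $\Ent_{P_t}(f)=P_t(f\log f)-P_tf\log P_tf$. The WGF started from $\mu_0$ is $\mu_t=\mu_0P_t$.
\item In matrix inequalities, a scalar stands for that multiple of the identity matrix $id$.
\end{itemize}

\section{Preliminaries on the Langevin Semigroup}\label{sec:prelim}

Our positive results on the WGF hold under the following assumption.

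\begin{assumpA}
The potential $V$ is twice continuously differentiable, $\nabla^2V\succeq-K$ for some $K>0$, and $\lambda\coloneqq\lambda(\pi)>0$.
\end{assumpA}

No upper bound on the Hessian is required. Under Assumption A1 the diffusion does not explode and $P_t$ is symmetric in $L_2(\pi)$. In the next proposition, items (i)--(iii) can be found in \cite[Chapter 5]{BGL14} and \cite[Chapter 2]{Wan14}, the Harnack inequality being due to Wang \cite{Wan97}. Item (iv) is hypercontractivity \cite{Gro75} and its reverse form \cite{Bak94,MOS13}. For item (v), see \cite{OV00,BGL14}.

\begin{proposition}\label{prop:known}
Suppose Assumption A1 holds. Let $t>0$, let $\theta_t=(1-e^{-2Kt})/(2K)$, and let $f$ be bounded, with $\inf f>0$.
\begin{itemize}
\item[(i)] If $f$ is Lipschitz, then $|\nabla P_tf|\le e^{Kt}P_t|\nabla f|$ and $\Ent_{P_t}(f^2)\le\frac{2}{K}(e^{2Kt}-1)P_t|\nabla f|^2$.
\item[(ii)] $\theta_t\,|\nabla\log P_tf|^2\le\Ent_{P_t}(f)/P_tf$.
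\item[(iii)] For $p>1$ and $x,y\in\R^d$,
\[
\log P_tf(x)\le\frac1p\log P_t(f^p)(y)+\frac{|x-y|^2}{4\theta_t(p-1)} .
\]
Moreover, $\KL(\rho P_t|\mu P_t)\le\W^2(\rho,\mu)/(4\theta_t)$ for all probability measures $\rho,\mu$.
\item[(iv)] Let $q-1=e^{2\lambda t}(p-1)$, with $p,q\neq0$. Then $\|P_tf\|_q\le\|f\|_p$ if $p>1$, and $\|P_tf\|_q\ge\|f\|_p$ if $p<1$.
\item[(v)] Every probability measure $\mu$ with $\lambda(\mu)>0$ satisfies the Poincar\'e inequality $\Var_\mu(g)\le\mu(|\nabla g|^2)/\lambda(\mu)$ and the Talagrand inequality $\W^2(\rho,\mu)\le2\KL(\rho|\mu)/\lambda(\mu)$.
\end{itemize}
\end{proposition}

The inequalities for $f$ in (iii) and (iv) extend to nonnegative functions by monotone approximation. We fix
\[
\kappa\coloneqq\frac K\lambda,\qquad\Lambda\coloneqq K+\lambda,\qquad s\coloneqq\frac1{2\Lambda}.
\]
Since $2Ks\le1$, we have $\theta_s\ge s/2$, that is, $1/\theta_s\le4\Lambda$.

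We also recall the standard finite-time bound \cite{CM08}. We have $\Ent_{\mu_t}(f^2)=\mu_0(\Ent_{P_t}(f^2))+\Ent_{\mu_0}(P_tf^2)$. By (i) and the Cauchy--Schwarz inequality, $|\nabla(P_tf^2)^{1/2}|^2\le e^{2Kt}P_t|\nabla f|^2$. Hence
\begin{equation}\label{eq:finite}
\frac1{\lambda(\mu_t)}\le\frac{e^{2Kt}}{\lambda(\mu_0)}+\frac{e^{2Kt}-1}{K}.
\end{equation}

\section{Stability of the Log-Sobolev Constant}\label{sec:stab}

As in \cite{MRW24}, we view $\mu_t$ as a perturbation of a fixed measure, here $\pi$. The function $\log(\mu_t/\pi)$ is in general neither bounded nor Lipschitz at any time, as Gaussian examples show. Aida and Shigekawa \cite{AS94} proved that the LSI survives perturbations whose squared gradient is sufficiently exponentially integrable. We need a version in which the constant is almost unchanged.

\begin{theorem}[Stability]\label{thm:stab}
There are universal constants $C_0,\delta_0>0$ with the following property. Let $\pi$ be a positive continuous density with $\lambda=\lambda(\pi)>0$, and let $\mu=e^\psi\pi$ be a probability measure with $\psi$ locally Lipschitz. Suppose that, for some $0<\delta\le\delta_0$,
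\begin{equation}\label{eq:small}
\pi\big(e^{|\psi|/\delta}\big)\le4\qquad\text{and}\qquad\pi\big(e^{|\nabla\psi|^2/(\lambda\delta^2)}\big)\le4 .
\end{equation}
Then $|\lambda(\mu)/\lambda-1|\le C_0\delta$.
\end{theorem}

The usual substitution $f\mapsto fe^{\psi/2}$ leads to a defective LSI, and the standard way of removing the defect loses a constant factor. We instead multiply only the deviation of $f$ from a suitable constant by $e^{\psi/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
In this proof $C$ denotes universal constants, and $\delta\le1/4$. Let $a=e^{\psi/2}$. By Jensen's inequality, $1/2<4^{-\delta/2}\le\pi(a)\le\pi(a^2)^{1/2}=1$.

Let $f\ge0$ be bounded, Lipschitz and not identically zero. The function $c\mapsto\pi\big((1+(f/c-1)a)^2\big)$ is continuous on $(0,\infty)$. It tends to $\infty$ as $c\to0$, and to $2-2\pi(a)<1$ as $c\to\infty$. Since the LSI is homogeneous, we may rescale $f$ so that
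\[
u\coloneqq(f-1)a\qquad\text{satisfies}\qquad\pi\big((1+u)^2\big)=1 .
\]
Let $E=\pi(|\nabla u|^2)/\lambda$, which is finite by \eqref{eq:small}. The number $m=\pi(1+u)=1-\pi(a)+\pi(fa)$ lies in $[0,1]$. The Poincar\'e inequality therefore gives
\[
\pi(u^2)=2(1-m)\le2(1-m^2)=2\Var_\pi(u)\le2E .
\]
We now use the entropy inequality $\pi(u^2G)\le\Ent_\pi(u^2)+\pi(u^2)\log\pi(e^G)$ with the two exponents in \eqref{eq:small}. Since $\Ent_\pi(u^2)\le2E$ and $2+2\log4\le5$,
\begin{equation}\label{eq:weighted}
\pi(u^2|\psi|)\le5\delta E,\qquad\pi(u^2|\nabla\psi|^2)\le5\lambda\delta^2E .
\end{equation}

Next, let $\Phi(x)=(1+x)^2\log\big((1+x)^2\big)-(1+x)^2+1$ for $x\in\R$. Then
\[
2\Phi(x)-x\Phi'(x)=4(1+x)\log|1+x|-4x-2x^2 .
\]
The right-hand side is continuous, is $O(|x|^3)$ at the origin and is $O(x^2)$ at infinity. So its absolute value is at most $Cx^2$. It follows that $\big|\frac{d}{dr}\,e^{2r}\Phi(ue^{-r})\big|\le Cu^2$, and integrating from $r=0$ to $r=\psi/2$ gives
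\[
a^2\Phi(u/a)\le\Phi(u)+Cu^2|\psi| .
\]
By our normalization, $\pi(\Phi(u))=\Ent_\pi((1+u)^2)\le2E$. Taking $c=1$ in the formula $\Ent_\mu(f^2)=\inf_{c>0}\mu\big(f^2\log(f^2/c)-f^2+c\big)$, we obtain
\[
\Ent_\mu(f^2)\le\mu\big(\Phi(f-1)\big)=\pi\big(a^2\Phi(u/a)\big)\le(2+C\delta)E .
\]
On the other hand, $\nabla u=a\nabla f+\frac12u\nabla\psi$. By \eqref{eq:weighted},
\[
\sqrt{\lambda E}\le\mu(|\nabla f|^2)^{1/2}+2\delta\sqrt{\lambda E}.
\]
The last two displays prove that $\lambda(\mu)\ge(1-C\delta)\lambda$.

For the opposite bound, take $\delta_0\le1/8$ so small that $\lambda(\mu)\ge\lambda/2$. Since $\pi(e^{2\psi})\le4$, the Cauchy--Schwarz inequality shows that \eqref{eq:small} holds with $(\pi,\psi,\lambda,\delta)$ replaced by $(\mu,-\psi,\lambda(\mu),2\delta)$. The first part then gives $\lambda\ge(1-2C\delta)\lambda(\mu)$.
\end{proof}

\section{Convergence Results}\label{sec:conv}

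All our bounds depend on the initial law through a single number.

\begin{definition}[Initial discrepancy]
For a probability measure $\mu_0$, let
\[
D\coloneqq1+\Lambda\sup\Big\{\frac{\W^2(\rho,\pi)}{1+\KL(\rho|\mu_0)}\;:\;\KL(\rho|\mu_0)<\infty\Big\}.
\]
\end{definition}

If $\lambda(\mu_0)>0$, the triangle, Talagrand and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:D}
1+\Lambda\W^2(\mu_0,\pi)\le D\le1+\Lambda\Big(\W^2(\mu_0,\pi)+\frac2{\lambda(\mu_0)}\Big).
\end{equation}
More generally, $D$ is finite whenever $\mu_0$ is sub-Gaussian, meaning that $\mu_0(e^{a|x|^2})<\infty$ for some $a>0$. Indeed, $\W^2(\rho,\pi)\le2\rho(|x|^2)+2\pi(|x|^2)$ and $a\rho(|x|^2)\le\KL(\rho|\mu_0)+\log\mu_0(e^{a|x|^2})$.

\subsection{Sub-Gaussian Decay of the Wasserstein Gradient}
The Fisher information controls only the second moment of $\nabla\log(\mu_t/\pi)$. The next result controls the exponential moments in \eqref{eq:small}.

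\begin{theorem}[Decay of the Wasserstein gradient]\label{thm:score}
Suppose Assumption A1 holds and $D<\infty$. Let $t\ge0$ be such that $\varepsilon\coloneqq\sqrt D\,e^{-\lambda t}$ satisfies $\varepsilon^2\le1/48$. Then $\psi=\log(\mu_{t+2s}/\pi)$ is locally Lipschitz, and
\[
\pi\Big(\exp\frac{|\psi|}{3\varepsilon}\Big)\le4,\qquad\pi\Big(\exp\frac{|\nabla\psi|^2}{768\,\Lambda\varepsilon^2}\Big)\le2 .
\]
\end{theorem}

We first bound the moments of $h_t\coloneqq\mu_t/\pi$. The decay of R\'enyi divergences of a fixed order along the WGF is known \cite{CLL19,VW19}. Here we need positive and negative orders as large as $e^{2\lambda t}/D$.

\begin{lemma}\label{lem:moments}
Suppose Assumption A1 holds and $D<\infty$. Let $t\ge0$ and $\varepsilon=\sqrt D\,e^{-\lambda t}$. For every real $q\notin(0,1)$ with $|q-1|\le1/(2\varepsilon^2)$,
\[
\pi(h_{t+s}^q)\le\exp\big(3q(q-1)\varepsilon^2\big).
\]
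\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The cases $q=0$ and $q=1$ are trivial. Otherwise, let $\delta=|q-1|e^{-2\lambda t}$, so that $0<\delta\le1/(2D)\le1/2$. Let $p=1+1/\delta$ be the exponent conjugate to $1+\delta$.

For bounded $f$ with $\inf f>0$, define the probability measure $\rho=(P_sf)\mu_0/\mu_s(f)$. Then
\[
\log\mu_s(f)=\rho(\log P_sf)-\KL(\rho|\mu_0).
\]
Integrate the Harnack inequality of Proposition~\ref{prop:known}(iii) against an optimal coupling of $\rho$ and $\pi$. By Jensen's inequality and the definition of $D$,
\[
\rho(\log P_sf)\le\log\|f\|_p+\delta\Lambda\W^2(\rho,\pi)\le\log\|f\|_p+\delta D\big(1+\KL(\rho|\mu_0)\big).
\]
As $\delta D\le1$, we get $\mu_s(f)\le e^{\delta D}\|f\|_p$. By duality, $\|h_s\|_{1+\delta}\le e^{\delta D}$. The Cauchy--Schwarz inequality gives $\pi(h_s^{1-\delta})\pi(h_s^{1+\delta})\ge1$, and hence
\[
\|h_s\|_{1-\delta}\ge\exp\Big(-\frac{1+\delta}{1-\delta}\,\delta D\Big)\ge e^{-3\delta D}.
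\]
Now $h_{t+s}=P_th_s$ by symmetry. Proposition~\ref{prop:known}(iv) yields $\|h_{t+s}\|_q\le e^{\delta D}$ if $q>1$, and $\|h_{t+s}\|_q\ge e^{-3\delta D}$ if $q<0$. Since $|q|\delta D=q(q-1)\varepsilon^2$, the claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Write $h=h_{t+s}$, so that $\psi=\log P_sh$. The number $q=1/(3\varepsilon)$ satisfies $q\ge1$ and $q+1\le1/(2\varepsilon^2)$. Jensen's inequality and Lemma~\ref{lem:moments} give the first claim:
\[
\pi(e^{q|\psi|})\le\pi(h^q)+\pi(h^{-q})\le2e^{6q^2\varepsilon^2}=2e^{2/3}\le4 .
\]

For the second claim, let $g=(h^2+h^{-2})/2$. Suppose first that $h$ is bounded above and below. Using Jensen's inequality twice, and then the arithmetic-geometric mean inequality,
\[
\frac{\Ent_{P_s}(h)}{P_sh}\le\log\frac{P_s(h^2)}{(P_sh)^2}\le\log\big(P_s(h^2)\,P_s(h^{-2})\big)\le2\log P_sg .
\]
By Proposition~\ref{prop:known}(ii),
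\begin{equation}\label{eq:pointwise}
|\nabla\psi|^2\le8\Lambda\log P_sg .
\end{equation}
For general $h$, apply this to $(h\wedge j)\vee j^{-1}$, which only decreases $g$, and let $j\to\infty$. By Lemma~\ref{lem:moments} we have $g\in L_2(\pi)$, so $P_sg$ is locally bounded by the Harnack inequality. Hence $\psi$ is locally Lipschitz and \eqref{eq:pointwise} holds almost everywhere.

Let $n=\lfloor1/(48\varepsilon^2)\rfloor\ge1/(96\varepsilon^2)$, and let $S_n$ be a sum of $n$ independent uniform signs. Then $g^n=\mathbb E[h^{2S_n}]$. Every value of $q=2S_n$ is admissible in Lemma~\ref{lem:moments} and satisfies $q(q-1)\le6S_n^2$. Therefore
\[
\pi\Big(\exp\frac{n|\nabla\psi|^2}{8\Lambda}\Big)\le\pi\big((P_sg)^n\big)\le\pi(g^n)\le\mathbb E\,e^{18\varepsilon^2S_n^2}\le(1-36n\varepsilon^2)^{-1/2}\le2 .
\]
The fourth inequality holds because the even moments of $S_n$ are at most those of $\mathcal N(0,n)$.
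\end{proof}

\subsection{The LSI along the WGF}
We can now prove the main result.

\begin{theorem}[LSI along the WGF]\label{thm:main}
There is a universal constant $C_*$ such that the following holds under Assumption A1. Let $\mu_0$ be sub-Gaussian, and let
\[
t_*\coloneqq\frac1{2\lambda}\log\big(C_*(1+\kappa)D\big).
\]
\begin{itemize}
\item[(i)] For all $t\ge t_*$,
\[
\Big|\frac{\lambda(\mu_t)}{\lambda}-1\Big|\le\frac12e^{-\lambda(t-t_*)} .
\]
\item[(ii)] If $\mu_0$ satisfies the LSI, then so does every $\mu_t$, and
\[
\sup_{t\ge0}\frac1{\lambda(\mu_t)}\le\max\Big\{\frac2\lambda,\ \Big(\frac1{\lambda(\mu_0)}+\frac1K\Big)\big(C_*(1+\kappa)D\big)^{\kappa}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C_*\ge e^2$, so that $t_*\ge1/\lambda\ge2s$. For $t\ge t_*$, let $\varepsilon=\sqrt D\,e^{-\lambda(t-2s)}$ and $\delta=\sqrt{768(1+\kappa)}\,\varepsilon$. Since $2\lambda s\le1$,
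\[
\delta\le e\sqrt{768/C_*}\;e^{-\lambda(t-t_*)} .
\]
If $C_*$ is large enough, then $\varepsilon^2\le1/48$, $\delta\le\delta_0$ and $C_0\delta\le\frac12e^{-\lambda(t-t_*)}$. Note that $\delta\ge3\varepsilon$ and $\lambda\delta^2=768\Lambda\varepsilon^2$. So Theorem~\ref{thm:score}, applied at time $t-2s$, shows that $\psi=\log(\mu_t/\pi)$ satisfies \eqref{eq:small}. Theorem~\ref{thm:stab} gives (i).

For (ii), use (i) when $t\ge t_*$ and \eqref{eq:finite} when $t\le t_*$, noting that $e^{2Kt_*}=(C_*(1+\kappa)D)^\kappa$.
\end{proof}

\begin{remark}[Creation of the LSI]
Part (i) requires no functional inequality for $\mu_0$, whose support may be disconnected. If $\nabla V$ is $L$-Lipschitz, the sub-Gaussian condition is also necessary. Indeed, Gronwall's inequality applied backward in time gives
\[
|X_0|\le e^{Lt}\Big(|X_t|+t|\nabla V(0)|+\sqrt2\sup_{r\le t}|B_t-B_r|\Big),
\]
and the LSI implies sub-Gaussian tails. So either $\mu_0$ is sub-Gaussian and $\lambda(\mu_t)\to\lambda$, or $\lambda(\mu_t)=0$ for all $t$.
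\end{remark}

\subsection{Relationship between R-SVGF and WGF}
Let $\ell(t)=\lambda\big(1-\frac12e^{-\lambda(t-t_*)}\big)$ for $t\ge t_*$, and $\ell(t)=0$ otherwise. Then $\lambda(\mu_t)\ge\ell(t)$, and
\begin{equation}\label{eq:integrated}
\int_t^T\ell(r)\,dr\ge\lambda\,\big(T-(t\vee t_*)\big)_+-\frac12\qquad\text{for }0\le t\le T .
\end{equation}
Gronwall arguments use only this integral. The factor $D^\kappa$ therefore does not appear in the next two results.

\begin{corollary}[Relation to the WGF under LSI]\label{cor:rsvgf}
Suppose Assumption A1 holds and $\mu_0$ is sub-Gaussian. Let $(\rho_t)$ be a solution to \eqref{eq:RSVGF} for which $t\mapsto\KL(\rho_t|\mu_t)$ is absolutely continuous and satisfies \eqref{eq:compare}. Then, for all $T>0$,
\[
\KL(\rho_T|\mu_T)\le3e^{-\frac32\lambda(T-t_*)_+}\KL(\rho_0|\mu_0)+3\int_0^Te^{-\frac32\lambda(T-(t\vee t_*))_+}\,\mathcal E_t\,dt .
\]
In particular, if $\rho_0=\mu_0$, then $\sup_T\KL(\rho_T|\mu_T)\le5t_*\sup_t\mathcal E_t$.
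\end{corollary}

\begin{proof}
Insert $I(\rho_t|\mu_t)\ge2\ell(t)\KL(\rho_t|\mu_t)$ in \eqref{eq:compare}. Then use Gronwall's inequality, \eqref{eq:integrated} and $e^{3/4}\le3$. The last claim follows from $3t_*+2/\lambda\le5t_*$.
\end{proof}

\begin{remark}
Up to the factor $3$ and the delay $t_*$, this is \cite[Theorem 3]{HBSL25} without its Assumption 1. We do not estimate $\mathcal E_t$, which is bounded in \cite{HBSL25} under a source condition. The proof applies to any curve that satisfies an inequality of the form \eqref{eq:compare}.
\end{remark}

\begin{corollary}[Contraction without convexity]\label{cor:contract}
Suppose Assumption A1 holds and $\mu_0$ is sub-Gaussian. Let $(\tilde\mu_t)$ be the WGF started from an arbitrary probability measure. Then, for $t\ge t_*$,
\begin{align*}
\KL(\tilde\mu_t|\mu_t)&\le e^{1-2\lambda(t-t_*)}\,\KL(\tilde\mu_0|\mu_0),\\
\W^2(\tilde\mu_t,\mu_t)&\le4(1+\kappa)\,e^{1-2\lambda(t-t_*)}\,\W^2(\tilde\mu_0,\mu_0).
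\end{align*}
\end{corollary}

\begin{proof}
Two solutions of the same Fokker--Planck equation satisfy the standard dissipation inequality $\KL(\tilde\mu_t|\mu_t)+\int_r^tI(\tilde\mu_u|\mu_u)\,du\le\KL(\tilde\mu_r|\mu_r)$ for $0<r<t$; see, for example, \cite{FJ16}. With \eqref{eq:integrated}, it gives
\[
\KL(\tilde\mu_t|\mu_t)\le e^{1-2\lambda(t-t_*)}\KL(\tilde\mu_s|\mu_s).
\]
The last divergence is at most $\KL(\tilde\mu_0|\mu_0)$, and at most $\Lambda\W^2(\tilde\mu_0,\mu_0)$ by Proposition~\ref{prop:known}(iii). Finally, apply the Talagrand inequality for $\mu_t$, with $\lambda(\mu_t)\ge\lambda/2$.
\end{proof}

\section{Optimality}\label{sec:sharp}

One might hope for a lower bound on $\lambda(\mu_t)$ that depends only on $\lambda(\pi)$, $\lambda(\mu_0)$ and the smoothness of $V$, as in the strongly convex case. No such bound exists.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
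Let $K,\eta>0$. There exist $d_0,L,M_0$ such that, for all $d\ge d_0$ and $M\ge M_0$, there is a smooth potential on $\R^d$ with
\[
-K\preceq\nabla^2V\preceq L,\qquad|\lambda(\pi)-1|\le\eta,\qquad\W(\pi,\gamma)\le\eta,
\]
for which the WGF started from $\mu_0=\mathcal N(Me_1,id)$ satisfies
\[
\lambda(\mu_T)\le M^{-2K+\eta}
\]
at some time $T$. The same upper bound holds for the spectral gap of $\mu_T$.
\end{theorem}

\begin{remark}
Here $\lambda(\mu_0)=1$, and $D$ is of order $M^2$ by \eqref{eq:D}. So the exponent $\kappa$ in Theorem~\ref{thm:main}(ii) cannot be lowered. By \eqref{eq:finite}, $T\ge(1-\frac{\eta}{2K})\log M-O(1)$, whereas $t_*=\lambda^{-1}\log M+O(1)$. So $t_*$ is optimal to leading order. With $M=\sqrt d$, the log-Sobolev constant falls below $d^{-K+\eta}$.
\end{remark}

A single saddle point would only produce a bottleneck of order $e^{-KT}$. To reach $e^{-2KT}$, we stretch $\mu_t$ into a thin tube of length about $e^{KT}$, coiled inside a much smaller region. The first coordinate serves as a clock. The others form $n$ planes, in which the flow successively iterates the circle map $\theta\mapsto m\theta$. All of this takes place far in the tail of $\pi$, where it barely affects $\lambda(\pi)$.

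\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $K'\in(0,K)$ and an integer $n\ge2$ such that
\begin{equation}\label{eq:choice}
\frac{2n}{n/K'+3}>2K-\eta .
\end{equation}
We work in dimension $d_0=2n+1$, with coordinates $(z,y_1,\dots,y_n)\in\R\times\mathbb C^n$. Larger dimensions follow by adding independent standard Gaussian coordinates. Constants may depend on $K,K',n$. For a large integer $m$, let
\[
r=(\log m)^2,\qquad R=mr^2,\qquad\tau=3+\frac{\log(mr)}{K'},\qquad T=n\tau .
\]
Given $M$, take the largest $m$ with $e^{T+3}R^3\le M$. Then $M=m^{n/K'+3+o(1)}$ as $M\to\infty$.

\medskip\noindent\textbf{Step 1 (The potential):}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For $w\in\mathbb C$, let $H(w)=\int_0^{|w|}u\chi(u)\,du$. Then $H$ is bounded, $H(w)=|w|^2/2$ for $|w|\le2$, and $-C\preceq\nabla^2H\preceq1$. Define
\[
\omega_0(y)=1,\qquad\omega_j(y)=\chi\Big(8\Big|\frac{|y_j|}R-1\Big|\Big)\Big(\frac{y_j}{|y_j|}\Big)^m\quad\text{for }j\ge1 .
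\]
These functions are smooth, $|\omega_j|\le1$, and $\omega_j=(y_j/|y_j|)^m$ when $\big||y_j|/R-1\big|\le1/4$. Since $m/R=r^{-2}$, their first and second derivatives are $O(r^{-2})$ and $O(r^{-4})$.

Stage $j$ is the time interval $[(j-1)\tau,j\tau]$. Choose smooth functions $a_j,b_j\ge0$ on $\R$, bounded in $C^2$ uniformly in $m$, as follows. The function $b_j$ is supported in the first unit of time of stage $j$, and $\int b_j=1$. The function $a_j\le K'$ is supported in the rest of stage $j$, and $\int a_j=\log(mr)$. Set
\[
U(t,y)=-\chi(t-T)\sum_{j=1}^n\Big[(1+a_j(t))R^2H\Big(\frac{y_j}R\Big)+r\,b_j(t)\,\chi\Big(\frac{|y_j|}{r^{3/2}}\Big)\,\mathrm{Re}\big(\bar y_j\,\omega_{j-1}(y)\big)\Big].
\]
We call the terms containing $b_j$ the coupling terms. Let $\tilde U(z,y)=U(\log(M/z),y)$ for $z>0$, and $\tilde U=0$ for $z\le0$. This function vanishes for $z\le R^3$, so it is smooth. The potential is
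\[
V(z,y)=\tfrac12z^2+\tfrac12|y|^2+\tilde U(z,y).
\]

\medskip\noindent\textbf{Step 2 (Properties of the target):}
We have $|U|+|\partial_tU|+|\partial_t^2U|\le CR^2$ and $|\nabla_yU|+|\partial_t\nabla_yU|\le CR$. Since $z\ge R^3$ on the support of $\tilde U$,
\begin{equation}\label{eq:clock}
|\partial_z\tilde U|\le CR^{-1},\qquad|\partial_z^2\tilde U|+|\partial_z\nabla_y\tilde U|\le CR^{-2}.
\end{equation}
The coupling terms have $y$-Hessian $O(r^{-1/2})$. Hence $-K'-o(1)\preceq\nabla^2V\preceq C$.

Moreover, $|\tilde U|+|\nabla\tilde U|^2\le CR^2$, and $\tilde U$ is supported on a set of $\gamma$-measure at most $e^{-R^6/2}$. So $\psi=\log(\pi/\gamma)$ satisfies \eqref{eq:small} with respect to $\gamma$, with $\delta=1/R$. Theorem~\ref{thm:stab} gives $\lambda(\pi)=1+O(1/R)$. The same bounds give $\KL(\pi|\gamma)=o(1)$, and thus $\W(\pi,\gamma)=o(1)$.

\medskip\noindent\textbf{Step 3 (The flow forms a tube):}
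Let $(Z,Y)$ be the Langevin diffusion started from $\mu_0$. Let $\Omega$ be the event that $|Z(0)-M|$, $|Y(0)|$ and $\sup_{t\le T}|B_t|$ are all at most $r^{3/4}$. Since $T\le C\log m$,
\[
\mathbb P(\Omega^c)\le Ce^{-c(\log m)^2}.
\]
We work on $\Omega$ and with $t\le T$. By \eqref{eq:clock}, $|Z(t)-Me^{-t}|\le Cr^{3/4}$. So replacing $\nabla_y\tilde U(Z(t),\cdot)$ by $\nabla_yU(t,\cdot)$ changes the drift of $Y$ by at most $Cr^{3/4}R^{-2}$. We call this the clock error. The $(j+1)$-th coupling term exerts on $Y_j$ a force of at most $Cr^{1/2}b_{j+1}(t)$. Consequently,
\begin{equation}\label{eq:Y}
Y_j(t)=N_j(t)+\int_0^t\big(a_jY_j+r\,b_j\,\omega_{j-1}(Y)\big)\,du,\qquad\sup_{t\le T}|N_j(t)|\le Cr^{3/4},
\end{equation}
where $N_j$ collects $Y_j(0)$, the Brownian term, and the time integrals of the clock error and of this force. Equation \eqref{eq:Y} is valid as long as $|Y_j|\le2R$, and $|Y_j|\le2r^{3/2}$ on the support of $b_j$. The estimates below show that neither bound is reached.

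We claim by induction on $j$ that, on $[(j-1)\tau,T]$, the function $\omega_{j-1}(Y)$ stays within $Cr^{-5/4}$ of a complex number $\xi_j$ of modulus one. This holds for $j=1$. Suppose it holds for $j$.
\begin{itemize}
\item Up to time $t_j=(j-1)\tau+1$ we have $a_j=0$. So $|Y_j|\le2r$ on $[0,t_j]$, and $Y_j(t_j)=r\xi_j+O(r^{3/4})$.
\item On $[t_j,j\tau]$, let $A(t)=\int_0^ta_j$. Then $Y_j(t)=e^{A(t)}\big(Y_j(t_j)+\int_{t_j}^te^{-A}\,dN_j\big)$. The integral is $O(r^{3/4})$ by integration by parts, since $A$ is nonnegative and nondecreasing. So $|Y_j|\le(1+o(1))R$, and $Y_j(j\tau)=R\big(\xi_j+O(r^{-1/4})\big)$.
\item On $[j\tau,T]$ we have $Y_j(t)=Y_j(j\tau)+O(r^{3/4})$. So $\omega_j(Y)$ has modulus one and varies by $O(r^{-5/4})$.
\end{itemize}
This closes the induction. It also shows that, on $\Omega$, $Y(T)$ lies in the tube $\mathcal U_{1/10}$, where
\[
\mathcal U_\epsilon\coloneqq\big\{y:\ |y_j/R-\omega_{j-1}(y)|<\epsilon\ \text{ for }j=1,\dots,n\big\}.
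\]

\medskip\noindent\textbf{Step 4 (A slowly varying function):}
On $\mathcal U_{1/4}$ we have $\big||y_j|/R-1\big|<1/4$ for all $j$, by induction on $j$. Thus the angles $\vartheta_j=\mathrm{Arg}(y_j\bar\omega_{j-1})\in(-\pi/2,\pi/2)$ are smooth there. We use the classical shadowing formula for an expanding circle map and set
\[
\Theta=\sum_{j=1}^nm^{1-j}\vartheta_j .
\]
We have $\nabla\vartheta_1=\nabla\arg y_1$, and $\nabla\vartheta_j=\nabla\arg y_j-m\nabla\arg y_{j-1}$ for $j\ge2$. The sum telescopes, so $\nabla\Theta=m^{1-n}\nabla\arg y_n$ and $|\nabla\Theta|\le m^{-n}$.

Let $f=\Theta\prod_j\chi(20|y_j/R-\omega_{j-1}|)$, extended by zero outside $\mathcal U_{1/4}$. Then $f$ is smooth, $|\nabla f|\le C$, and $f=\Theta$ on $\mathcal U_{1/10}$. By Step 3,
\[
\mu_T(|\nabla f|^2)\le m^{-2n}+C\,\mathbb P(\Omega^c)\le2m^{-2n}.
\]

Complex conjugation of $y$ preserves $V$ and $\mu_0$ and changes the sign of $f$. Hence $\mu_T(f)=0$. Let $G$ solve $dG=a_1G\,dt+\sqrt2\,dB'$ with $G(0)=\mathrm{Im}\,Y_1(0)$, where $B'$ is the Brownian motion that drives $\mathrm{Im}\,Y_1$. Then $G(T)$ is a centered Gaussian variable with variance at least $(mr)^2$. On $\Omega$ we have $\mathrm{Im}\,Y_1(T)=G(T)+O(r^{1/2})$. Indeed, $\omega_0$ is real, the clock error is amplified by at most $mr$, and the second coupling term acts only after $a_1$ has vanished. So, with probability at least $1/4$, the event $\Omega$ holds and $|\vartheta_1|\ge|\mathrm{Im}\,Y_1(T)|/(2R)\ge1/(4r)$. As $\Theta=\vartheta_1+O(1/m)$, we get $\Var_{\mu_T}(f)\ge cr^{-2}$.

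The spectral gap of $\mu_T$ is therefore at most $Cr^2m^{-2n}$. By \eqref{eq:choice}, this is at most $M^{-2K+\eta}$ for large $M$. The bound on $\lambda(\mu_T)$ follows from Proposition~\ref{prop:known}(v).
\end{proof}

\section{Necessity of the Hessian Bound}\label{sec:nec}

The conjecture in \cite{HBSL25} leaves the smoothness assumption unspecified. Our last result shows that the constant $K$ in Assumption A1 cannot be replaced by any function of $|x|$ that grows to infinity, even in dimension one.

\begin{theorem}\label{thm:nec}
Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a smooth potential on $\R$ with $|V''(x)|\le g(|x|)$ and $\lambda(\pi)>0$, for which the WGF started from $\mu_0=\mathcal N(0,1)$ satisfies $\lambda(\mu_t)=0$ for almost every $t\in(0,1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We add to the Gaussian potential a sequence of short, steep slopes. The diffusion crosses them so quickly that the tail function of $\mu_t$ decays too slowly across them for an LSI to hold.

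\medskip\noindent\textbf{Step 1 (The potential):}
Let $\beta$ be smooth, with $0\le\beta\le1$, equal to $1$ on $[0,3]$ and supported in $[-1,4]$. Let $A=352$. For $n\ge4A$, choose $R_n\ge n^2$ with $R_{n+1}\ge10R_n$ and $g(R_n/2)\ge1+n^2\|\beta'\|_\infty$. Set $S_n=nR_n$, $l_n=AR_n/n$, and
\[
V(0)=0,\qquad V'(x)=x+\sum_{n\ge4A}S_n\,\beta\Big(\frac{x-R_n}{l_n}\Big).
\]
The $n$-th term is supported in $[R_n/2,2R_n]$ and has integral at most $5AR_n^2$. Hence $|V''(x)|\le g(|x|)$ and $V(x)\le Cx^2$. The diffusion does not explode, since $xV'(x)\ge0$.

By the criterion of Bobkov and G\"otze \cite{BG99}, a positive density $\pi$ on $\R$ with median $x_*$ satisfies the LSI if
\[
\sup_{x>x_*}\ \pi([x,\infty))\,\log\frac1{\pi([x,\infty))}\,\int_{x_*}^x\frac{dy}{\pi(y)}<\infty
\]
and the same holds for the left tail. The left tail is Gaussian. Since $V'(x)\ge x$, for large $x$ we have $\pi([x,\infty))\le Ce^{-V(x)}/x$ and $\int_{x_*}^xe^{V}\le Ce^{V(x)}/x$. The product above is then at most $C(V(x)+\log x)/x^2$, which is bounded. So $\lambda(\pi)>0$.

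\medskip\noindent\textbf{Step 2 (Tail estimates):}
Fix $n$, drop it from the notation, and let $F_t(x)=\mu_t([x,\infty))$. For $t\le2$ and $x\in[R,2R]$,
\begin{equation}\label{eq:tails}
e^{-10R^2}\le F_t(x)\le e^{-R^2/2}.
\end{equation}
The upper bound follows by comparison with the stationary Ornstein--Uhlenbeck process, because $V'(x)\ge x$. For the lower bound, note that $V'(x)=x$ on $[2R,5R]$. So it suffices that this process stays in $[2R,4R]$ during $[0,2]$. The constant path $3R$ has squared Cameron--Martin norm $18R^2$, so this has probability at least $\frac12e^{-9R^2}$.

Let $x_0=R+l$, $x_1=R+2l$ and $\tau=2l/S=2A/n^2\le1$. Suppose that $X_t\le x_1$ and that $\sqrt2B$ oscillates by less than $l$ on $[t,t+\tau]$. The drift is nonpositive on $[0,\infty)$, so during this time $X$ cannot rise by $l$ within $[0,\infty)$. In particular, it stays below $R+3l$. If it visits $(-\infty,R]$, then $X_{t+\tau}<x_0$. Otherwise its drift is at most $-S$ throughout, and again $X_{t+\tau}<x_1-S\tau+l=x_0$.

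The oscillation is at least $l$ with probability at most $2e^{-l^2/(16\tau)}=2e^{-11R^2}$. Together with \eqref{eq:tails}, this gives $F_{t+\tau}(x_0)\le2F_t(x_1)$ for $t\le1$. Thus $\Delta_t\coloneqq\log\big(F_t(x_0)/F_t(x_1)\big)$ satisfies
\begin{equation}\label{eq:flat}
\int_0^1\Delta_t\,dt\le\log2+\int_0^1\log\frac{F_t(x_0)}{F_{t+\tau}(x_0)}\,dt\le1+10\tau R^2 .
\end{equation}

\medskip\noindent\textbf{Step 3 (Failure of the LSI):}
Divide $[x_0,x_1]$ into $N=\lfloor\Delta_t\rfloor+1$ equal intervals. One of them, say $[a,b]$, satisfies $F_t(a)\le eF_t(b)$. Let $f$ be $0$ to the left of $a$, $1$ to the right of $b$, and linear in between. Then $\mu_t(|f'|^2)\le eF_t(b)N^2/l^2$. Since $f$ is supported in $[a,\infty)$, Jensen's inequality and \eqref{eq:tails} give
\[
\Ent_{\mu_t}(f^2)\ge\mu_t(f^2)\log\frac1{F_t(a)}\ge\frac{R^2}2F_t(b).
\]
Hence $\sqrt{\lambda(\mu_t)}\le4(1+\Delta_t)/(lR)$. By \eqref{eq:flat}, the integral of the right-hand side over $(0,1)$ is at most $8n/(AR_n^2)+80/n$, which tends to zero as $n\to\infty$. Therefore $\lambda(\mu_t)=0$ for almost every $t\in(0,1)$.
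\end{proof}

\end{document}
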